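# Spatially-Coupled Sparse CDMA Without the Dense Limit: At High Loads the Sparsest Systems Are Asymptotically Optimal for Their Row Weight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takeuchi, Tanaka, and Kawabata analyzed spatially-coupled sparse code-division multiple-access (CDMA) systems in the dense limit, where the row weight $r$ tends to infinity before the coupling width $W$ does. This paper studies exact belief propagation (BP) for their ensemble at finite $r=d(W+1)$. We assume uncoded binary symbols, antipodal chips, and a chain terminated by known symbols, and we take the large-system limit before the infinite-iteration limit. The mutual information $C_r$ carried by one chip limits the load of every system with row weight $r$. We prove that, at loads $\beta$ no smaller than $2d$ and an absolute constant, BP removes the interference whenever $\beta\le C_r-250d/\beta$. Without noise, the BP threshold is therefore $\frac12\log_2(\pi er/2)+o(1)$ as $W\to\infty$ if $d=o(\ln W)$, which includes the sparsest case $d=1$. The gap to $C_r$ diverges if $d/\ln W\to\infty$. We also prove that, for all parameter values, the mean-squared error at finite $r$ is at most that of the dense limit with the noise variance increased by $4\beta/r$.

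**Index Terms.** CDMA, sparse spreading, spatial coupling, belief propagation, density evolution, finite row weight, binary adder channel, strong data-processing inequality.

## I. Introduction

In sparsely-spread CDMA (SCDMA), each chip is shared by a fixed number $r$ of data symbols, called the row weight. The factor graph is locally a tree, so multiuser detection by belief propagation (BP) can be analyzed by density evolution (DE). The analyses in [2], [3] take the dense limit $r\to\infty$, in which the messages become Gaussian and DE reduces to a scalar recursion. Finite $r$ has been studied by the replica method [4], [5].

Takeuchi, Tanaka, and Kawabata [1] applied spatial coupling [6] to SCDMA. Taking the dense limit first and a large coupling width $W$ afterwards, they found that the BP threshold rises to the threshold $\beta_{\mathrm{IO}}$ of individually-optimal detection. Schlegel and Truhachev [7] obtained the same recursion independently and showed that it supports unbounded loads without noise. General proofs of threshold saturation for such recursions are given in [8], [9]. Truhachev and Schlegel [10] derived a gap to capacity that vanishes at high signal-to-noise ratio (SNR), also from a recursion for Gaussian messages.

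The construction in [1] divides the $r$ edges of each chip equally among $W+1$ positions. Hence $r=d(W+1)$ for an integer $d$, and the dense limit is $d\to\infty$. We ask what happens at the other end of this family. *What load does BP support when $d=1$, so that each chip contains a single symbol from each position?*

The known methods do not answer this question. The Gaussian recursion is inaccurate at the foot of the detection wave, where a chip contains only a few unresolved symbols. The proofs of threshold saturation for non-Gaussian messages [11], [12] spread the edges at random and let the width grow at fixed degrees. Here each chip spreads its edges deterministically, and $W<r$. A general proof of saturation for structured ensembles is listed as open in the survey [13].

We show that, at high loads, the sparsest system asymptotically matches every system with the same row weight. Let $C_r$ be the number of bits carried by one chip that contains $r$ independent equiprobable antipodal symbols. For uncoded transmission on a terminated chain, we prove three statements about exact BP at load $\beta$.

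1. For all parameter values, a finite row weight costs at most an additional noise variance $4\beta/r$ (Theorem 1). Consequently, threshold saturation at fixed SNR does not need the dense limit.
2. If $\beta$ is at least $2d$ and at least an absolute constant, BP succeeds whenever $\beta\le C_r-250d/\beta$ (Theorem 2). No spreading matrix with the same row weight and chip amplitude supports a load appreciably above $C_r$, whatever the receiver.
3. A restriction on $d$ is necessary (Theorem 3). Without noise and as $W\to\infty$, the gap to $C_r$ vanishes if $d/\ln W\to0$ and diverges if $d/\ln W\to\infty$.

The second statement is the main result. Its gap vanishes in absolute terms although $C_r$ diverges. Without noise, the sparsest system reaches the load $\frac12\log_2r+1.047\ldots+o(1)$. For comparison, the zero-error signatures of Chang and Weldon [14] have load $\frac12\log_2(r+1)+\frac12$ at maximum row weight $r=2^k-1$. Spatial coupling has also been used for the related pooled-data problem. There it gives the optimal number of tests up to a constant factor for sublinear sparsity [15], and a sublinear number of tests for linear sparsity [16].

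The proof of Theorem 2 compares a fixed point with its spatial shift, as in [8], [11], [12]. The new step is the control of the shift error. The messages satisfy an interlacing order, which shows that a shift by one position adds at most one weak observation of each symbol. A strong data-processing inequality then bounds the total error by $O(d/\beta)$. The proof of Theorem 1 compares channels in the less-noisy sense, an approach to BP due to Roozbehani and Polyanskiy [17].

Section II defines the system, and Section III gives the DE equations. Section IV states the results. Section V proves Theorem 2, and Section VI concludes. Theorems 1 and 3 are proved in the appendices.

### A. Notation

Information is measured in nats, except for $C_r$. The binary entropy function is $h$. Let $\xi(s)$ be the minimum mean-squared error (MSE) of an equiprobable $\pm1$ symbol on a Gaussian channel with SNR $s$. For standard Gaussian $N_0$,

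$$
\xi(s)=e^{-s/2}\,\mathbb E[\operatorname{sech}(\sqrt s\,N_0)]=\mathbb E\big[e^{-s(1+\Theta^2)/2}\big],
$$

where $\Theta$ is the unit-variance random variable whose characteristic function is $\operatorname{sech}$. Thus $\xi$ is decreasing and log-convex, and

$$
e^{-t}\le \xi(s+t)/\xi(s)\le e^{-t/2}\qquad(s,t\ge0). \tag{1}
$$

The relation between mutual information and MSE [19] gives $\int_0^\infty\xi=2\ln2$. We write $n=W+1$.

## II. System Model

### A. Spatially-Coupled SCDMA Systems

Each position $j\in\{1,\dots,L\}$ carries $K$ independent equiprobable symbols in $\{-1,1\}$. The symbols at all other positions are known to the receiver. Each period $l\in\{1,\dots,L+W\}$ has $N$ chips. The load is $\beta=K/N$, and the average load $\beta L/(L+W)$ tends to $\beta$ as $L\to\infty$. Known symbols are mentioned in [1] as an alternative to a lightly loaded initialization phase.

Period $l$ is connected to each position $j\in\{l-W,\dots,l\}$ by an independent $N\times K$ block from the quasi-regular ensemble of [1]. Put

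$$
m=d/\beta,\qquad r=dn.
$$

The support of a block is uniform among all patterns with row weight $d$ and column weights in $\{\lfloor m\rfloor,\lfloor m\rfloor+1\}$. The nonzero entries have independent equiprobable signs.

In the normalization of [1], a symbol has unit average energy and the noise variance is $\sigma^2$. We rescale so that the nonzero entries are $\pm1$. A received chip is then

$$
Y=\sum_{k=1}^{r}\pm X_k+Z,\qquad Z\sim\mathcal N(0,v),\qquad v=\sigma^2r/\beta. \tag{2}
$$

The noiseless case $\sigma^2=0$ is allowed.

### B. Information-Theoretic Limit

Let $J^0_k=I(X_1,\dots,X_k;X_1+\dots+X_k+Z)$ for independent equiprobable symbols, and let $C_r=J_r^0/\ln2$. This quantity depends on $v$ and satisfies

$$
C_r\le\min\Big\{\log_2(r+1),\ \tfrac12\log_2(1+\beta/\sigma^2)\Big\}. \tag{3}
$$

Without noise, it is the entropy of a binomial distribution:

$$
C_r=\tfrac12\log_2(\pi er/2)+O(1/r). \tag{4}
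$$

**Proposition 1.** *Suppose that independent equiprobable symbols are spread by a matrix with entries $0,\pm1$ and at most $r$ nonzero entries per row, and that the noise variance per chip is $v$. If there are $\bar\beta$ symbols per chip and some receiver has average bit error rate (BER) $P$, then $\bar\beta\,(1-h(P)/\ln2)\le C_r$.*

*Proof.* The channel is memoryless and $J_k^0$ increases with $k$, so the mutual information is at most $J_r^0$ per chip. By Fano's inequality it is at least $\ln2-h(P)$ per symbol. ∎

## III. Iterative Receiver

The receiver runs exact BP. We let $K,N\to\infty$ with $\beta,d,W,L$ fixed, and then let the number of iterations tend to infinity.

### A. Symmetric Channels

A message about a symbol $X$ is described by a binary-input symmetric channel $\mathsf a$, with output $A$ and soft bit $T_{\mathsf a}=\mathbb E[X|A]$. Such a channel is a mixture of binary symmetric channels whose parameter $|T_{\mathsf a}|$ is known to the receiver. Define

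$$
\eta(\mathsf a)=\mathbb E[T_{\mathsf a}^2],\qquad \mathcal M(\mathsf a)=1-\eta(\mathsf a),\qquad H(\mathsf a)=H(X|A).
$$

Thus $\mathcal M(\mathsf a)$ is the MSE. The BER is $(1-\mathbb E|T_{\mathsf a}|)/2$, which lies between $\mathcal M(\mathsf a)/4$ and $\mathcal M(\mathsf a)/2$. In particular, $H(\mathsf a)\le h(\mathcal M(\mathsf a)/2)$.

We write $\mathsf a\preceq\mathsf a'$ if $\mathsf a$ is degraded with respect to $\mathsf a'$, and $\mathsf o$ for the useless channel. BP uses two operations.

- The channel $\mathsf a\otimes\mathsf b$ observes one symbol through both channels independently.
- For a list $\mathcal A=(\mathsf a_1,\dots,\mathsf a_k)$, the channel $\Gamma(\mathcal A)$ maps $X$ to $(X+X_1+\dots+X_k+Z,A_1,\dots,A_k)$. Here $A_t$ is the output of $\mathsf a_t$ for the input $X_t$.

By symmetry, the signs in (2) play no role. Both operations preserve $\preceq$. They are also continuous under weak convergence of the laws of $|T|$, since each output law is a mixture of laws that depend continuously on the input parameters. A sequence of channels that is monotone under $\preceq$ converges, the order passes to limits, and $\mathcal M$ and $H$ are continuous [18, Ch. 4], [12].

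### B. Density Evolution

Let $D\in\{\lfloor m\rfloor,\lfloor m\rfloor+1\}$ have mean $m$. It is the number of edges of a symbol in one block. The number $D'$ of further edges, given one edge in that block, satisfies $\Pr(D'=k)=(k+1)\Pr(D=k+1)/m$. Hence $D'\le\lfloor m\rfloor\le D$ and $\mathbb E D'\ge m-1$.

For $j\le l\le j+W$, let $\mathsf a_{j,l}$ be the message from position $j$ to period $l$, and let $\mathsf b_{l,j}$ be the reverse message. Let $\mathcal A_l$ be the list of $d$ copies of each of $\mathsf a_{l-W,l},\dots,\mathsf a_{l,l}$. Convergence of neighborhoods to trees [18] gives

$$
\begin{aligned}
\mathsf b^{(i)}_{l,j}&=\Gamma\big(\mathcal A^{(i-1)}_l\text{ with one copy of }\mathsf a^{(i-1)}_{j,l}\text{ removed}\big),\\
\mathsf a^{(i)}_{j,l}&=(\mathsf b^{(i)}_{l,j})^{\otimes D'}\otimes\bigotimes_{k\in[j,j+W]\setminus\{l\}}(\mathsf b^{(i)}_{k,j})^{\otimes D},\\
\mathsf c^{(i)}_j&=\bigotimes_{k\in[j,j+W]}(\mathsf b^{(i)}_{k,j})^{\otimes D}.
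\end{aligned} \tag{5}
$$

The counts are independent and known to the receiver. The channel $\mathsf c_j^{(i)}$ describes the BP output, and $\mathsf a_{j,l}^{(i)}\preceq\mathsf c_j^{(i)}$. The last two lines apply for $1\le j\le L$, with initial value $\mathsf o$. At known positions, $\mathsf a_{j,l}$ and $\mathsf c_j$ are perfect channels.

All messages improve with $i$ and converge to a fixed point, which we write without superscripts. Let $x_j=\mathcal M(\mathsf c_j)$, and let $P_j$ be the BER of $\mathsf c_j$.

In the dense limit, DE becomes the recursion of [1]:

$$
z_j\leftarrow\xi\Bigg(\frac1n\sum_{l=j}^{j+W}\Big[\sigma^2+\frac\beta n\sum_{k=l-W}^{l}z_k\Big]^{-1}\Bigg),\qquad 1\le j\le L, \tag{6}
$$

with $z_j=0$ at known positions. Let $x_j^{\mathrm{dense}}(\sigma^2)$ be its limit from the initial value $z_j=1$.

## IV. Main Results

### A. Comparison with the Dense Limit

**Theorem 1.** *For all $d\ge1$, $W\ge0$, $L\ge1$, $\beta>0$, $\sigma^2\ge0$, and all positions $j$,*

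$$
x_j\le x_j^{\mathrm{dense}}(\sigma^2+4\beta/r).
$$

*Proof.* See Appendix A. ∎

Since a symbol occupies $r/\beta$ chips on average, the penalty is four times the energy that it puts into one chip. The case $W=0$ is the uncoupled system of [2], [3] with quasi-regular spreading.

**Corollary 1.** *Fix $\beta>0$ and $\sigma^2>0$. Let $s_*$ be the smallest global minimizer of the free energy $F(s)=\beta\int_0^s\xi+\sigma^2s-\ln s$. Then*

$$
\limsup_{W\to\infty}\ \sup_{d,L,j}x_j\le\xi(s_*).
$$

*Proof.* Theorem 1 of [8] bounds the fixed point of a coupled scalar recursion, uniformly in $L$, by the largest minimizer of its potential, with an error that vanishes as $W\to\infty$. Apply it with $g(u)=\sigma^{-2}-(\sigma^2+\beta u)^{-1}$ and $f(y)=\xi(\sigma^{-2}-y)$. Under $s=(\sigma^2+\beta u)^{-1}$, the potential is $F(s)/\beta$ up to a constant. This proves the claim with $x_j^{\mathrm{dense}}(\sigma^2)$ in place of $x_j$.

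For $\delta>0$ and $W\ge4\beta/\delta$, Theorem 1 gives $x_j\le x_j^{\mathrm{dense}}(\sigma^2+\delta)$. As $\delta\to0$, every limit point of the minimizers for $\sigma^2+\delta$ minimizes $F$. ∎

For $\beta<\beta_{\mathrm{IO}}$, the minimizer $s_*$ is the best fixed point of the uncoupled system. The threshold improvement of [1] therefore holds already for $r=W+1$.

### B. Threshold Analysis

At high SNR, the penalty $4\beta/r$ can dominate the noise, and Theorem 1 is no longer accurate enough to reach $C_r$. The next theorem analyzes (5) directly.

**Theorem 2.** *There is an absolute constant $\beta_0$ with the following property. Let $\sigma^2\ge0$, and suppose that*

$$
\beta\ge\max\{\beta_0,2d\},\qquad \beta\le C_r-\frac{250\,d}{\beta}. \tag{7}
$$

*Then, for every $L$ and every position $j$,*

$$
P_j\le\exp\Big(-\frac1{2(\sigma^2+3\beta/r)}\Big). \tag{8}
$$

*Proof.* See Section V. ∎

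By (3), the bound (8) is doubly exponentially small in $\beta$. Some error floor is unavoidable in this ensemble, because a fraction $(1-m)^n$ of the symbols has no chip. The constants are not optimized, and the proof requires a $\beta_0$ of several hundred. Theorem 2 should therefore be read as an asymptotic result.

The denser members of the family behave differently.

**Theorem 3.** *There is an absolute constant $A_0$ with the following property. Let $\sigma^2\ge0$, $\beta\ge1$, and $L\ge4n$, and suppose that*

$$
\tfrac12\log_2(n\beta)+A_0\le\beta\le d. \tag{9}
$$

*Then $x_j\ge1-4/\beta$ for $2W<j\le L-2W$.*

*Proof.* See Appendix B. ∎

**Definition 1 (Noiseless BP threshold).** For $\sigma^2=0$, let $\beta^*(r,W)$ be the supremum of the loads at which $P_j\le1/r$ for all $L$ and $j$.

**Corollary 2.** *Let $\sigma^2=0$ and $W\to\infty$, where $d$ may depend on $W$.*

1. *If $d=o(\ln W)$, then $\beta^*(r,W)=\frac12\log_2(\pi er/2)+O(d/\ln W)$.*
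2. *If $d/\ln W\to\infty$, then $C_r-\beta^*(r,W)\ge\frac12\log_2(d/\ln W)-O(1)\to\infty$.*

*Proof.* Proposition 1 with $L\to\infty$ gives $\beta^*\le C_r+O((\ln r)^2/r)$.

In the first case, $\beta=C_r-500d/C_r$ satisfies (7) for large $W$. Then (8) gives $P_j\le e^{-r/(6\beta)}\le1/r$, and (4) completes the proof.

In the second case, $\beta^*\le C_r+1\le d$ for large $W$. Theorem 3 and $P_j\ge x_j/4$ then give $\beta^*\le\frac12\log_2(W\ln W)+O(1)$. ∎

## V. Proof of Theorem 2

We first show that a stalled detection wave satisfies an inequality between the information in a chip and the entropy of the symbols. We then show that this inequality contradicts (7).

### A. Information Inequalities

Write $I(\mathsf b|\mathsf a)=H(\mathsf a)-H(\mathsf a\otimes\mathsf b)$. For $\mathsf b\preceq\mathsf b'$, let

$$
\Delta(\mathsf a;\mathsf b,\mathsf b')=I(\mathsf b'|\mathsf a)-I(\mathsf b|\mathsf a).
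$$

This is the gain from upgrading $\mathsf b$ in the presence of the side information $\mathsf a$.

**Lemma 1.** *Fix $\mathsf b\preceq\mathsf b'$ and abbreviate $\Delta(\mathsf a)=\Delta(\mathsf a;\mathsf b,\mathsf b')$.*

1. *If $\mathsf a\preceq\mathsf a'$, then $\Delta(\mathsf a')\le\Delta(\mathsf a)$.*
2. *If $\mathsf a'\preceq\mathsf a\otimes\mathsf e$, then $\Delta(\mathsf a')\ge(1-\eta(\mathsf e))\Delta(\mathsf a)$.*

*Proof.* Realize the degradations physically, so that $\Delta(\mathsf a)=I(B';X|A,B)$. The chain rule gives $\Delta(\mathsf a)-\Delta(\mathsf a')=I(B';A'|A,B)\ge0$, which is part 1.

For part 2, we may now assume $\mathsf a'=\mathsf a\otimes\mathsf e$. The difference is then $I(B';E|A,B)$. We use the strong data-processing inequality for a binary symmetric channel with crossover probability $(1-t)/2$: every Markov chain $U\to X\to E$ satisfies $I(U;E)\le t^2I(U;X)$, whatever the law of $X$ [20], [21]. Applying it conditionally on $A$, $B$, and $|T_{\mathsf e}|$ bounds the difference by $\eta(\mathsf e)\Delta(\mathsf a)$. ∎

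With $\mathsf b=\mathsf o$, the lemma applies to $I(\mathsf b'|\cdot)$. If in addition $\mathsf b'$ is perfect, it applies to $H$ and gives

$$
I(\mathsf e|\mathsf a)\le\eta(\mathsf e)H(\mathsf a). \tag{10}
$$

For a list $\mathcal A=(\mathsf a_1,\dots,\mathsf a_k)$, define

$$
J(\mathcal A)=I(X_1,\dots,X_k;X_1+\dots+X_k+Z\mid A_1,\dots,A_k).
$$

The chain rule gives

$$
J(\mathcal A,\mathsf a)=J(\mathcal A)+I(\Gamma(\mathcal A)|\mathsf a). \tag{11}
$$

**Lemma 2.** *Let $\mathcal A=(\mathsf a_1,\dots,\mathsf a_k)$ and $V=\sum_t\mathcal M(\mathsf a_t)$.*

1. *Let $\mathcal A'=(\mathsf a_1',\dots,\mathsf a_k')$ with $\mathsf a_t\preceq\mathsf a_t'$, and let $\mathsf b_t'$ be $\Gamma$ of $\mathcal A'$ with its $t$th entry removed. Then*
$$
0\le J(\mathcal A)-J(\mathcal A')\le\sum_t\big[I(\mathsf b'_t|\mathsf a_t)-I(\mathsf b'_t|\mathsf a'_t)\big].
$$
2. *The soft bit $T$ of $\Gamma(\mathcal A)$ satisfies $\mathbb ET^2\le2/V$ and $\mathbb ET^4\le24/V^2$.*
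3. *We have $J_k^0-1-\ln(2k/V)\le J(\mathcal A)\le\frac12\ln\big(\frac{\pi e}2(1+V)\big)$.*

*Proof.* 1) Upgrade the entries one at a time. By (11), step $t$ lowers $J$ by $I(\mathsf b|\mathsf a_t)-I(\mathsf b|\mathsf a_t')$ for some $\mathsf b\preceq\mathsf b_t'$. By part 1 of Lemma 1, this is nonnegative and does not decrease when $\mathsf b$ is replaced by $\mathsf b_t'$.

2) Each $\mathsf a_t$ is degraded with respect to the erasure channel with erasure probability $1-\mathbb E|T_{\mathsf a_t}|\ge\mathcal M(\mathsf a_t)/2$. Upgrade all entries in this way and remove the noise. By Jensen's inequality, the even moments of $T$ do not decrease.

The number $\kappa$ of erasures satisfies $\mathbb Eu^\kappa\le e^{-V(1-u)/2}$ for $0\le u\le1$. Integrating against $du$ and $(1-u)\,du$ gives

$$
\mathbb E\frac1{\kappa+1}\le\frac2V,\qquad \mathbb E\frac1{(\kappa+1)(\kappa+2)}\le\frac4{V^2}. \tag{12}
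$$

Given $\kappa$, the soft bit is the average of $\kappa+1$ independent signs. Its second moment is $1/(\kappa+1)$, and its fourth moment is at most $3/(\kappa+1)^2$. Both bounds follow from (12).

3) The same calculation, with (10) and (11), gives $J^0_{t+1}-J^0_t\le1/(t+1)$. Hence $J_k^0-J_\kappa^0\le1+\ln(k/(\kappa+1))$. Part 1 gives $J(\mathcal A)\ge\mathbb EJ^0_\kappa$, and the lower bound follows from Jensen's inequality and (12).

An integer-valued random variable with variance $u$ has entropy at most $\frac12\ln(2\pi e(u+1/12))$ [22]. Apply this to $\sum_t(X_t+1)/2$ given the side information. The conditional variance has mean $V/4$, so Jensen's inequality gives the upper bound. ∎

### B. Interlacing of the Messages

From now on we assume (7), and "large $\beta$" means larger than an absolute constant. By monotonicity, it suffices to treat $L=\infty$, where exactly the positions $j\le0$ are known.

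Since $m\le1/2$, the count $D$ is Bernoulli and $D'=0$. Write $\bar{\mathsf b}=\mathsf b^{\otimes D}$, which equals $\mathsf b$ with probability $m$ and $\mathsf o$ otherwise. Put

$$
\mathsf e_j=\bar{\mathsf b}_{j,j},\qquad \epsilon_j=\eta(\mathsf e_j)=m\,\eta(\mathsf b_{j,j})\le m.
$$

For $j\ge0$, let $\tilde{\mathsf a}_{j,l}$ and $\tilde{\mathsf c}_j$ be the products in the last two lines of (5). They equal $\mathsf a_{j,l}$ and $\mathsf c_j$ unless $j=0$.

**Lemma 3.** *Whenever the messages are defined,*

$$
\mathsf a_{j,l}\preceq\mathsf a_{j-1,l-1},\qquad \mathsf b_{l,j}\preceq\mathsf b_{l-1,j-1}, \tag{13}
$$

$$
\mathsf a_{j,l}\preceq\mathsf a_{j,l+1},\qquad \mathsf b_{l,j-1}\preceq\mathsf b_{l,j}. \tag{14}
$$

*Consequently, for $j\ge1$ and $j\le l\le j+W$,*

$$
\mathsf c_j\preceq\tilde{\mathsf c}_{j-1}\preceq\mathsf c_j\otimes\mathsf e_{j-1},\qquad \tilde{\mathsf a}_{j-1,l-1}\preceq\mathsf a_{j,l}\otimes\mathsf e_{j-1}. \tag{15}
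$$

*Proof.* We prove (13) and (14) by induction on the iteration. The statements about $\mathsf a$ hold initially. Relation (13) is preserved because the updates are monotone and translation invariant, and the known positions lie on the left.

Suppose that the statements about $\mathsf a$ hold. Then $\mathsf a_{j,l}\preceq\mathsf a_{j-1,l-1}\preceq\mathsf a_{j-1,l}$. The lists defining the new $\mathsf b_{l,j-1}$ and $\mathsf b_{l,j}$ differ in one entry, which is $\mathsf a_{j,l}$ in the former and $\mathsf a_{j-1,l}$ in the latter. This proves the second half of (14), and hence

$$
\mathsf b_{l+1,j}\preceq\mathsf b_{l+1,j+1}\preceq\mathsf b_{l,j}. \tag{16}
$$

For $j\ge1$, the new $\mathsf a_{j,l}$ and $\mathsf a_{j,l+1}$ differ in one factor, which is $\bar{\mathsf b}_{l+1,j}$ in the former and $\bar{\mathsf b}_{l,j}$ in the latter. For $j\le0$, both are perfect. This completes the induction.

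The first relation in (15) follows from (13). For the second, note that $\tilde{\mathsf c}_{j-1}$ is the product of $\mathsf e_{j-1}$ and the factors $\bar{\mathsf b}_{k,j-1}\preceq\bar{\mathsf b}_{k,j}$ with $j\le k<j+W$.

For the third, observe that

$$
\tilde{\mathsf a}_{j-1,l-1}\preceq\bigotimes_{k\in[j-1,j+W-1]\setminus\{l\}}\bar{\mathsf b}_{k,j-1}.
$$

If $l<j+W$, this follows from (16) by exchanging the factors with indices $l$ and $l-1$. If $l=j+W$, the right side simply has one more factor. Now apply (14) as before. ∎

### C. An Inequality for a Stalled Wave

Define

$$
H_j=H(\mathsf c_j),\qquad J_l=J(\mathcal A_l),\qquad G_j=d\sum_{l=j}^{j+W}I(\mathsf b_{l,j}|\mathsf a_{j,l}).
$$

These vanish at index $0$. By (13), they and $x_j$ have limits $H_\infty,J_\infty,G_\infty,x_\infty$, and the sequences $H_j$ and $x_j$ are nondecreasing.

**Lemma 4.** *We have*

$$
J_\infty\le G_\infty+\beta H_\infty+2R,\qquad R=\beta\sum_{k\ge1}\epsilon_k(H_{k+1}-H_k).
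$$

*Proof.* By (13) and part 1 of Lemma 2,

$$
J_l-J_{l-1}\le d\sum_{j=l-W}^{l}\big[I(\mathsf b_{l-1,j-1}|\mathsf a_{j,l})-I(\mathsf b_{l-1,j-1}|\mathsf a_{j-1,l-1})\big].
$$

The summands are nonnegative and vanish for $j\le0$. Sum over $l\ge1$ and group the terms by $j$. The group with index $j$ equals $g_j+G_j-G_{j-1}$, where

$$
g_j=d\sum_{l=j}^{j+W}\Delta(\mathsf a_{j,l};\mathsf b_{l,j},\mathsf b_{l-1,j-1}).
$$

Thus

$$
J_\infty\le G_\infty+\sum_{j\ge1}g_j. \tag{17}
$$

Next, turn $\mathsf c_j$ into $\tilde{\mathsf c}_{j-1}$ by upgrading one factor at a time. When $\bar{\mathsf b}_{l,j}$ is upgraded, the product of the other factors is degraded with respect to $\tilde{\mathsf a}_{j-1,l-1}$. By (15), it is also degraded with respect to $\mathsf a_{j,l}\otimes\mathsf e_{j-1}$. The upgraded factor is present with probability $m=d/\beta$. Part 2 of Lemma 1 therefore gives

$$
\beta\big[H_j-H(\tilde{\mathsf c}_{j-1})\big]\ge(1-\epsilon_{j-1})\,g_j.
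$$

For $j\ge2$, this yields $g_j\le(1+2\epsilon_{j-1})\beta(H_j-H_{j-1})$. For $j=1$, (15) and (10) give $H_1-H(\tilde{\mathsf c}_0)\le mH_1$, so that $g_1\le\frac m{1-m}\beta H_1\le\beta H_1$. Substitute these bounds into (17). ∎

### D. Bound on the Remainder

Let $V_l=d\sum_{k=l-W}^lx_k$. The MSEs in the list defining $\mathsf b_{l,j}$ sum to at least $V_l-1$. Using part 2 of Lemma 2 when $V_l>3$, and $\eta\le1$ otherwise, we obtain

$$
\eta(\mathsf b_{l,j})\le\frac4{1+V_l}. \tag{18}
$$

**Lemma 5.** *If $\beta$ is large and $x_\infty>\beta^{-2}$, then $R\le20m$.*

*Proof.* Let $k_0\ge1$ be the first index with $x_{k_0}>\beta^{-2}$. We split $R$ into three ranges.

*Range $k<k_0$.* This range is empty unless $k_0\ge2$. In that case, (15) and (10) give $H_{k_0}\le2H_{k_0-1}$. The contribution is at most $2m\beta\,h(\beta^{-2})\le m$.

*Range $k_0\le k\le k_0+W$.* Let $\hat J_k$ be $J$ of the list containing $d$ copies of each of $\mathsf c_{k_0},\dots,\mathsf c_k$, and let $\hat J_{k_0-1}=0$. By (15) and part 2 of Lemma 1,

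$$
\beta(H_{k+1}-H_k)\le d\,I(\mathsf b_{k,k}|\mathsf c_{k+1})\le2d\,I(\mathsf b_{k,k}|\mathsf c_k).
$$

Add the $d$ copies of $\mathsf c_k$ to the list one at a time, and apply (11). At each step, the current list is obtained from the one defining $\mathsf b_{k,k}$ by upgrading some entries and deleting the others. Deleting an entry amounts to making it perfect. Each step therefore adds at least $I(\mathsf b_{k,k}|\mathsf c_k)$, and

$$
\beta(H_{k+1}-H_k)\le2(\hat J_k-\hat J_{k-1}).
$$

Part 3 of Lemma 2 gives $e^{2\hat J_k}\le\frac{\pi e}2(1+V_k)$. By (18), $\epsilon_k\le2\pi e\,m\,e^{-2\hat J_k}$. Since $\hat J_k$ is nondecreasing, the contribution of this range is at most

$$
2\pi e\,m\sum_k2(\hat J_k-\hat J_{k-1})e^{-2\hat J_k}\le2\pi e\,m\int_0^\infty2e^{-2u}\,du<18m.
$$

*Range $k>k_0+W$.* Here $V_k\ge r\beta^{-2}$, so the contribution is at most $4m\beta^3/r$. This is at most $m$, because (3) and (7) give $r\ge2^\beta-1$. ∎

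### E. Analysis of the Bulk

Let $\mathsf a_w$, $\mathsf b_w$, and $\mathsf c$ be the limits of $\mathsf a_{j,j+w}$, $\mathsf b_{j+w,j}$, and $\mathsf c_j$ as $j\to\infty$. Write $x=x_\infty$. Since $\mathsf c=\mathsf a_w\otimes\bar{\mathsf b}_w$ and $m\le1/2$,

$$
x\le\mathcal M(\mathsf a_w)\le2x,\qquad H(\mathsf a_w)\le2H_\infty. \tag{19}
$$

Suppose for a contradiction that $x>\beta^{-2}$. Lemmas 4 and 5 give

$$
J_\infty\le G_\infty+\beta H_\infty+40m. \tag{20}
$$

By (18), $\eta(\mathsf b_w)\le4/(rx)$. Hence (10) and (19) give

$$
G_\infty\le\frac4x\min\{1,2H_\infty\}. \tag{21}
$$

Formula (22) in Appendix A shows that $\mathcal M(\mathsf a\otimes\mathsf b)\ge\mathcal M(\mathsf a)\mathcal M(\mathsf b)$, so $\eta$ is subadditive under $\otimes$. Thus

$$
1-x\le m\sum_w\eta(\mathsf b_w)\le\frac4{\beta x}.
$$

It follows that $x\ge1-8/\beta$ or $x\le8/\beta$.

*Case $x\ge1-8/\beta$.* The chain rule and part 1 of Lemma 1 give

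$$
\ln2-H_\infty\ge\sum_wI(\bar{\mathsf b}_w|\mathsf a_w)=G_\infty/\beta.
$$

By (20), $J_\infty\le\beta\ln2+40m$.

Now apply part 1 of Lemma 2 to a list of $r$ useless channels and the limiting list. Part 2 of Lemma 1 and (19) give $I(\mathsf b_w|\mathsf a_w)\ge x\,I(\mathsf b_w|\mathsf o)$. With (21), we obtain

$$
J_r^0-J_\infty\le d\sum_w\big[I(\mathsf b_w|\mathsf o)-I(\mathsf b_w|\mathsf a_w)\big]\le\frac{1-x}{x}\,G_\infty\le\frac{128}\beta.
$$

Therefore $C_r\le\beta+168d/(\beta\ln2)<\beta+250d/\beta$, contrary to (7).

*Case $\beta^{-2}<x\le8/\beta$.* For large $\beta$, we have $H_\infty\le h(x/2)\le2x\ln\beta$. Both $\beta H_\infty$ and $G_\infty$ are then at most $16\ln\beta$. Part 3 of Lemma 2 gives $J_r^0-J_\infty\le1+\ln(2/x)\le3\ln\beta$. By (20),

$$
J_r^0\le35\ln\beta+20<\beta\ln2,
$$

again contrary to (7).

We conclude that $x\le\beta^{-2}$, and it remains to sharpen this bound. Put $\tau=\sigma^2+3\beta/r$. By (3) and (7), $\tau\le1/\beta$ for large $\beta$. Apply Lemma 6 of Appendix A to each factor of $\mathsf c$, with $U=v+2rx$ as permitted by (19). Together with (1), this gives

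$$
x\le\xi\Big(\frac1{\tau+2\beta x}\Big)\le\exp\Big(-\frac1{2(\tau+2\beta x)}\Big).
$$

If $2\beta x>\tau$, then $x\le e^{-1/(8\beta x)}\le e^{-1/(8\sqrt x)}$, which is false for small $x>0$. Hence $x\le e^{-1/(4\tau)}$, and so $2\beta x\le\tau^2$ for large $\beta$. Substituting once more gives $x\le e^{1/2}e^{-1/(2\tau)}$. Since $P_j\le x/2$, the bound (8) follows. ∎

## VI. Conclusions

The dense limit is not needed for spatial coupling to work in the ensemble of [1]. On a terminated chain at fixed SNR, the systems with $r=W+1$ already reach $\beta_{\mathrm{IO}}$ as $W\to\infty$. At high loads, they come within $O(1/\beta)$ bits per chip of the limit for all antipodal systems with their row weight. Without noise, the gap still vanishes for $d=o(\ln W)$, and it diverges when $d/\ln W\to\infty$.

We have not determined the limiting gap when $d$ is proportional to $\ln W$. It would also be useful to have a version of Theorem 2 with constants small enough for practical row weights.

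## Appendix A: Proof of Theorem 1

Combining two binary symmetric channels and averaging shows the following. Given $|T_{\mathsf a}|=\theta<1$, and with $u=1-\theta^2$, the MSE of $\mathsf a\otimes\mathsf b$ is

$$
\mathbb E\,\frac{u\,(1-T_{\mathsf b}^2)}{1-\theta^2T_{\mathsf b}^2}=u-u^2\,\mathbb E\,\frac{T_{\mathsf b}^2}{1-\theta^2T_{\mathsf b}^2}. \tag{22}
$$

It is zero if $\theta=1$. Let $\mathsf g_s$ be the Gaussian channel with SNR $s$, so that $\mathsf g_s\otimes\mathsf g_t=\mathsf g_{s+t}$ and $\mathcal M(\mathsf g_s)=\xi(s)$.

**Lemma 6.** *Let $\mathsf b=\Gamma(\mathsf a_1,\dots,\mathsf a_k)$ and $U\ge v+\sum_t\mathcal M(\mathsf a_t)$. Let $Q$ be a random count supported on two consecutive nonnegative integers. Then, for every $\mathsf a$,*

$$
\mathcal M(\mathsf a\otimes\mathsf b^{\otimes Q})\le\mathcal M\big(\mathsf a\otimes\mathsf g_{\mathbb EQ/(U+3)}\big).
$$

*Proof.* The count is a sum of independent Bernoulli variables. Since $\mathsf a$ is arbitrary, we can replace one factor at a time. We may thus assume that $Q$ is Bernoulli with mean $p\le1$.

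Subtracting the soft bits of the interferers from the chip leaves $X$ plus independent zero-mean noise of variance at most $U$. Linear estimation gives $\eta(\mathsf b^{\otimes Q})\ge p/(1+U)$. This is a lower bound on the last expectation in (22) for the channel $\mathsf b^{\otimes Q}$.

For $\mathsf g_s$, the same expectation is at most

$$
\mathbb E\frac{T^2}{1-T^2}=\mathbb E\sinh^2(s+\sqrt sN_0)=\frac{e^{4s}-1}4.
$$

It therefore suffices that $s\le\frac14\ln(1+4p/(1+U))$. Since $\ln(1+t)\ge2t/(2+t)$, the right side is at least $p/(1+U+2p)\ge p/(U+3)$. ∎

*Proof of Theorem 1.* At the fixed point, define

$$
U_l=v+d\sum_{j=l-W}^l\mathcal M(\mathsf a_{j,l}),\qquad z_j=\xi\Big(\sum_{l=j}^{j+W}\frac m{U_l+3}\Big),
$$

with $z_j=0$ at known positions. Lemma 6 gives $x_j\le z_j$. Because $\mathbb ED'\ge m-1$, Lemma 6 and (1) also give

$$
\mathcal M(\mathsf a_{j,l})\le z_j\,e^{1/(U_l+3)}.
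$$

Summing over $j$ yields

$$
v+d\sum_{j=l-W}^lz_j\ge U_l\,e^{-1/(U_l+3)}\ge U_l-1.
$$

Since $nm=r/\beta$, it follows that

$$
\frac m{U_l+3}\ge\frac1n\Big[\sigma^2+\frac{4\beta}r+\frac\beta n\sum_{j=l-W}^lz_j\Big]^{-1}.
$$

Thus $z\le\Phi(z)$, where $\Phi$ is the map (6) with noise variance $\sigma^2+4\beta/r$. As $\Phi$ is monotone, $z\le\Phi^i(z)\le\Phi^i(\mathbf 1)$ for every $i$. Let $i\to\infty$. ∎

## Appendix B: Proof of Theorem 3

### A. Reverse Comparison

In this appendix, all implied constants and $A_1,A_2,V_0$ are absolute.

**Lemma 7.** *There are constants $A_1>0$ and $V_0\ge8$ for which $\phi(V)=V^{-1}+A_1V^{-3/2}$ is at most $2/V$ on $[V_0,\infty)$ and the following holds. Let $\mathsf b_t=\Gamma(\mathcal B_t)$ for finitely many $t$, where the MSEs in the list $\mathcal B_t$ sum to at least $U_t-1$ and $U_t\ge V_0$. Then*

$$
\mathcal M\Big(\bigotimes_t\mathsf b_t\Big)\ge\xi\Big(\sum_t\phi(U_t)\Big).
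$$

*Proof.* Noise only degrades the channels, so assume $v=0$. Consider one channel $\mathsf b$, with soft bit $T$, whose input MSEs sum to a large number $V$. We first show that

$$
\mathbb ET^2\le V^{-1}+O(V^{-3/2}). \tag{23}
$$

Condition on the side information. The interferers are then independent signs with means $\theta_k$. Let $\mu=\sum_k\theta_k$ and $\Sigma=\sum_k(1-\theta_k^2)$, and let $p$ be the probability mass function of their sum. A sum of independent Bernoulli variables has a log-concave law, and each of its modes lies within distance one of its mean [23]. We combine this with exponential tilting, as in [24].

If $|T|<1$, write $T=\tanh\lambda$, so that $e^{2\lambda}=p(Y-1)/p(Y+1)$. Under the tilted law proportional to $p(y)e^{\lambda y}$, the adjacent points $Y\pm1$ have equal probability. Both are therefore modes. The lattice spacing is two, so the tilted mean is within distance one of $Y$. This mean equals $\mu+\sum_kT(1-\theta_k^2)/(1+T\theta_k)$. Hence

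$$
\frac{|T|}{1+|T|}\,\Sigma\le|Y-\mu|+1. \tag{24}
$$

If $|T|=1$, then $Y$ is an extreme point of its conditional support. In that case $|Y-\mu|\ge\Sigma/2$, and (24) still holds.

Now remove the conditioning. We have $\|Y-\mu\|_2=\sqrt{V+1}$. Since $\Sigma$ is a sum of independent variables in $[0,1]$ with total mean $V$, we have $\|\Sigma-V\|_4=O(V^{1/2})$. Lemma 2 gives $\|T\|_4=O(V^{-1/2})$. By (24) and Hölder's inequality,

$$
V\,\Big\|\frac{T}{1+|T|}\Big\|_2\le\sqrt V+O(1).
$$

Since $|T|\le|T|/(1+|T|)+T^2$, the bound (23) follows.

Next put $\eta=\mathbb ET^2$ and $q=2\,\mathbb ET^4$. Both are at most $1/2$ for large $V$. Because $T^2/(1-\theta^2T^2)\le T^2+T^4/u$, the quantity (22) is at least $(1-q)\,u(1-u\eta)$.

For $s=\eta/(1-\eta)$, linear estimation gives $\eta(\mathsf g_s)\ge\eta$. The quantity (22) for $\mathsf g_s$ is therefore at most $u(1-u\eta)$. Hence, for every $\mathsf a$,

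$$
\mathcal M(\mathsf a\otimes\mathsf b)\ge e^{-2q}\,\mathcal M(\mathsf a\otimes\mathsf g_s).
$$

Replacing the factors one at a time and using (1), we obtain

$$
\mathcal M\Big(\bigotimes_t\mathsf b_t\Big)\ge\xi\Big(\sum_t(s_t+4q_t)\Big).
$$

By (23) and Lemma 2, $s_t+4q_t\le\phi(U_t)$ for suitable $A_1$ and $V_0$. ∎

Suppose that $m\ge1$ and that, in some iteration, $\mathcal M(\mathsf c_k^{(i)})\ge\hat y_k/\beta$ for all $k$. Put $\hat Y_l=\sum_{k=l-W}^l\hat y_k$. The MSEs in the list defining $\mathsf b^{(i+1)}_{l,j}$ sum to at least $m\hat Y_l-1$.

Apply Lemma 7 conditionally on the counts. Convexity of $\xi$ and the inequality $m\phi(mY)\le\phi(Y)$ give

$$
\mathcal M(\mathsf c_j^{(i+1)})\ge\xi\Big(\sum_{l=j}^{j+W}\phi(\hat Y_l)\Big),\qquad 1\le j\le L, \tag{25}
$$

provided that these $\hat Y_l$ are at least $V_0$.

### B. Construction of a Barrier

Assume (9) with $A_0\ge2V_0$. Then $m\ge1$ and $\beta\ge2V_0$. Extend $\xi$ by the value $1$ to the negative axis. Define $f_1$ by $\beta\xi(f_1)=V_0$, and define recursively, up to index $n$,

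$$
y_j=\beta\xi(f_j),\qquad Y_j=y_1+\dots+y_j,\qquad f_{j+1}=f_j-\phi(Y_j).
$$

The sequence $y_j$ is nondecreasing, and (1) gives $y_{j+1}\le y_je^{\phi(Y_j)}$. Thus

$$
\beta\int_{f_{j+1}}^{f_j}\xi\le y_{j+1}\phi(Y_j)\le\frac{y_j}{Y_j}+O\Big(\frac{y_j}{Y_j^{3/2}}\Big).
$$

Sum over $j<n$ and compare with integrals in $Y$. Since $Y_n\le n\beta$ and $\beta\int_{f_1}^\infty\xi\le2V_0$, we obtain

$$
\beta\int_{f_n}^\infty\xi\le\ln(n\beta)+A_2.
$$

If $A_0$ is large enough, (9) and $\int_0^\infty\xi=2\ln2$ give $\beta\int_0^{f_n}\xi\ge12$. Hence $f_n\ge12/\beta$.

We claim that

$$
f_n\ge n\phi(Y_n). \tag{26}
$$

Let $k=\lceil n/2\rceil$. If $f_k\le1$, then $Y_n\ge n\beta/(2e)$, so that $n\phi(Y_n)\le4e/\beta<f_n$. If $f_k>1$, then $Y_j\ge jV_0$ gives $f_n\ge1-2/V_0\ge2/V_0\ge n\phi(Y_n)$. This proves (26).

Set $y_j=0$ for $j\le0$, and set $y_j=y_n$ and $f_j=f_n$ for $j>n$. Define $\hat y_j=\min\{y_j,y_{L+1-j}\}$. For $1\le j\le(L+1)/2$, the assumption $L\ge4n$ ensures that $\hat y$ and $y$ agree up to index $j+W$. By (26),

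$$
\sum_{l=j}^{j+W}\phi(\hat Y_l)\le(f_j-f_n)+n\phi(Y_n)\le f_j.
$$

The right half of the chain is symmetric. The bound $\mathcal M(\mathsf c_j^{(i)})\ge\hat y_j/\beta$ holds initially, and (25) shows that it is preserved in every iteration. In particular, $x_j\ge V_0/\beta$ for $1\le j\le L$.

Finally, apply (25) twice at the fixed point. The first application gives $x_j\ge\xi(2/V_0)\ge1/2$ for $W<j\le L-W$. The second gives $x_j\ge\xi(4/\beta)\ge1-4/\beta$ for $2W<j\le L-2W$. ∎

## References

[1] K. Takeuchi, T. Tanaka, and T. Kawabata, "Performance improvement of iterative multiuser detection for large sparsely-spread CDMA systems by spatial coupling," arXiv:1206.5919, 2012.

[2] A. Montanari and D. N. C. Tse, "Analysis of belief propagation for non-linear problems: The example of CDMA (or: How to prove Tanaka's formula)," in *Proc. IEEE Inf. Theory Workshop*, 2006.

[3] D. Guo and C.-C. Wang, "Multiuser detection of sparsely spread CDMA," *IEEE J. Sel. Areas Commun.*, vol. 26, no. 3, 2008.

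[4] M. Yoshida and T. Tanaka, "Analysis of sparsely-spread CDMA via statistical mechanics," in *Proc. IEEE Int. Symp. Inf. Theory*, 2006.

[5] J. Raymond and D. Saad, "Sparsely spread CDMA—a statistical mechanics-based analysis," *J. Phys. A*, vol. 40, no. 41, 2007.

[6] S. Kudekar, T. Richardson, and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inf. Theory*, vol. 57, no. 2, 2011.

[7] C. Schlegel and D. Truhachev, "Multiple access demodulation in the lifted signal graph with spatial coupling," *IEEE Trans. Inf. Theory*, vol. 59, no. 4, 2013.

[8] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, "A simple proof of Maxwell saturation for coupled scalar recursions," *IEEE Trans. Inf. Theory*, vol. 60, no. 11, 2014, arXiv:1309.7910.

[9] D. L. Donoho, A. Javanmard, and A. Montanari, "Information-theoretically optimal compressed sensing via spatial coupling and approximate message passing," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

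[10] D. Truhachev and C. Schlegel, "Coupling data transmission for multiple-access communications," arXiv:1209.5785.

[11] S. Kudekar, T. Richardson, and R. Urbanke, "Spatially coupled ensembles universally achieve capacity under belief propagation," *IEEE Trans. Inf. Theory*, vol. 59, no. 12, 2013.

[12] S. Kumar, A. J. Young, N. Macris, and H. D. Pfister, "Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels," *IEEE Trans. Inf. Theory*, vol. 60, no. 12, 2014.

[13] M. Qiu, X. Wu, P. Kang, L. Yang, and J. Yuan, "Recent advances in spatially coupled codes: Overview and outlook," arXiv:2605.11542, 2026.

[14] S.-C. Chang and E. J. Weldon, "Coding for T-user multiple-access channels," *IEEE Trans. Inf. Theory*, vol. 25, no. 6, 1979.

[15] M. Hahn-Klimroth and N. Müller, "Near optimal efficient decoding from pooled data," in *Proc. Conf. Learning Theory*, 2022.

[16] N. Tan, P. Pascual Cobo, and R. Venkataramanan, "Quantitative group testing and pooled data in the linear regime with sublinear tests," arXiv:2408.00385, 2024.

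[17] H. Roozbehani and Y. Polyanskiy, "Low density majority codes and the problem of graceful degradation," arXiv:1911.12263, 2019.

[18] T. Richardson and R. Urbanke, *Modern Coding Theory*. Cambridge University Press, 2008.

[19] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[20] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, no. 6, 1976.

[21] Y. Polyanskiy and Y. Wu, "Strong data-processing inequalities for channels and Bayesian networks," in *Convexity and Concentration*. Springer, 2017.

[22] T. M. Cover and J. A. Thomas, *Elements of Information Theory*. Wiley, 1991.

[23] J. N. Darroch, "On the distribution of the number of successes in independent trials," *Ann. Math. Statist.*, vol. 35, no. 3, 1964.

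[24] J. Pitman, "Probabilistic bounds on the coefficients of polynomials with only real zeros," *J. Combin. Theory Ser. A*, vol. 77, no. 2, 1997.
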